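# A Hybrid Two-level Particle Filter with Optimal Error, Uniformly in Time, for Sequential Bayesian Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a static Bayesian inverse problem, the hybrid two-level MCMC method of Yang et al. corrects a Deep Learning (DL) surrogate with a number of numerical solves that does not grow as the mesh is refined. We ask whether this remains possible when observations keep arriving. We show that no coupling of two bootstrap particle filters achieves it in general, and we construct a method that does. A small numerical filter measures the error that the surrogate makes in one step, and the surrogate itself carries that error forward. With $M_{\rm num}$ solves per observation, a root mean square surrogate error $\delta$ is reduced to $O(\delta M_{\rm num}^{-1/2})$, uniformly in time, under standard stability conditions. This rate is optimal. Both the likelihood and the dynamics may be approximated, and no transition density is evaluated. Applied recursively, the method gives a filter with the cost exponent of ordinary multilevel Monte Carlo, uniformly in time.

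*Keywords:* Sequential Monte Carlo, Deep Learning, Bayesian Inverse Problems

## 1. Introduction

In many inverse problems the unknown changes while it is being measured. A common description is
$$z_t=F_t(z_{t-1},\xi_t),\qquad y_t=\mathcal G(z_t)+\eta_t,$$
where $\xi_t$ and $\eta_t$ are noises, and evaluating $F_t$ or $\mathcal G$ requires solving a differential equation. The aim is the mean of a Quantity of Interest (QoI) $Q(z_t)$ given $y_1,\dots,y_t$. For stable models, the bootstrap particle filter [2] reaches accuracy $\tau$ at all times with $O(\tau^{-2})$ solves per observation [3, 4].

For static problems, Yang, Adie, See, Gualandi and Mengaldo [1] move almost all of this work to a DL surrogate. If the solver has error $2^{-L}$ and the surrogate has error $2^{-L+\epsilon}$, they reach accuracy $O(2^{-L})$ with
$$M_{\rm num}=O\big((1+2^\epsilon)^2\big),\qquad M_{\rm DL}=O(2^{2L})\tag{1}$$
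numerical and surrogate samples. They suggest, without analysis, that the approach extends to sequential Monte Carlo. This raises a question: *can the number of solves per observation be independent of both $L$ and $t$?* Taking the whole trajectory as the unknown does not answer it, because the constants in the static bounds then grow with $t$.

Earlier multilevel particle filters fall into two families.

The first couples a fine filter to a coarse one. Jasra, Kamatani, Law and Zhou [5] couple the resampling indices. Their variance bound is proportional to the strong error $\delta$, whereas multilevel Monte Carlo [6] has $\delta^2$, and their constants depend on $t$. Jasra and Yu [7] bound the asymptotic variance of two other couplings uniformly in time, retaining essentially the full rate for some diffusions. One coupling uses transition densities and the other requires a scalar state. Transport couplings [8] and antithetic discretizations of diffusions [9] also reduce the loss.

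The second family telescopes the likelihood inside one filter. Heine and Burrows [10] prove a law of large numbers and a central limit theorem for such a filter at fixed times. Its particles carry signs, and their formulas show that the ratio of net mass to total variation can decay geometrically in time.

Our method uses the feature that sets [1] apart from a mesh hierarchy: the surrogate is cheap enough to be sampled heavily *inside the correction term*. We couple the two models for one step only, and leave all later steps to large, independent surrogate filters. We prove the following.

- The correction has error $O(\delta M_{\rm num}^{-1/2})$ for every $M_{\rm num}\ge1$ and every $t$. The number of solves in (1) therefore suffices per observation (Theorem 2.2).
- No algorithm has a better rate (Theorem 3.1). In contrast, every coupling of two bootstrap filters can be useless until $M_{\rm num}>1/\delta$ (Proposition 3.1).
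- A recursive version attains the cost exponent of [6] uniformly in time, using simulation alone (Theorem 2.3).
- If only the likelihood is approximated, both counts in (1) hold without logarithmic factors (Theorem A.1).

The telescoping identity behind the method is the local error expansion used to *analyze* particle filters in [3, 4]. Here it serves as an estimator. Propagating one-step defects with a cheap solver is the idea of the parareal method [11], and Alfonsi and Bally [12] simulate related expansions of linear semigroups. A small surrogate ensemble that shadows the numerical one also appears in the multifidelity ensemble Kalman filter [13].

Section 2 presents the method and its analysis. Section 3 contains examples and the lower bounds, and Section 4 discusses limitations. Appendix A treats the case of exact dynamics.

## 2. A new approach to accelerate sequential Bayesian inversion

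### 2.1. Sequential inverse problem setup

Let $U$ be a standard Borel space with a jointly measurable metric $\operatorname{dist}\le1$, and let $\gamma_0$ be the prior. All test functions are bounded and measurable. We write $\mu(f)=\int f\,d\mu$, $\operatorname{osc}f=\sup f-\inf f$ and $\|f\|_{BL}=\max(\|f\|_\infty,\operatorname{Lip}f)$. The discrete metric is allowed, and it makes every bounded function Lipschitz. For a random variable, $\|\cdot\|_2$ is the root mean square. The data are fixed, and we assume $\|Q\|_{BL}\le1$.

A *model* is a sequence of maps $F_t(z,\xi)$ and likelihoods $g_t=\exp(-\Phi_t)$, where $\xi$ has a known law. One *evaluation* computes $x=F_t(z,\xi)$ and $g_t(x)$. Put
$$P_tf(z)=\mathbb Ef(F_t(z,\xi)),\quad S_tf=P_t(g_tf),\quad S_{r,t}=S_{r+1}\cdots S_t,\quad h_{r,t}=S_{r,t}1,$$
with $S_{t,t}$ the identity. The filter started from a probability measure $\mu$ at time $r$ is
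$$T_{r,t}(\mu)(f)=\frac{\mu(S_{r,t}f)}{\mu(h_{r,t})}.$$
These maps compose, and the posterior is $\gamma_t=T_{0,t}(\gamma_0)$.

**Assumption 2.1.** There are $a\in(0,1]$, $A\ge1$ and $\rho\in(0,1)$ such that every model considered satisfies, for all $r\le t$ and all $f$:

1. $a\le g_t\le1$;
2. $\sup h_{r,t}\le A\inf h_{r,t}$ and $\operatorname{osc}(S_{r,t}f/h_{r,t})\le A\rho^{t-r}\operatorname{osc}f$;
3. $\operatorname{Lip}(P_tf)\le A\|f\|_\infty$.

Condition 3 holds with $A=2$ for the discrete metric. Condition 2 follows from the usual mixing condition [3], namely that for some probability measure $m$ and some $\kappa\in(0,1)$,
$$\kappa\,m\le P_t(z,\cdot)\le\kappa^{-1}m\quad\text{for all }t,z.\tag{2}$$
Indeed, (2) gives $\sup h_{r,t}\le\kappa^{-2}\inf h_{r,t}$. Moreover, $f\mapsto S_{r,t}f/h_{r,t}$ is the product of the Markov kernels $f\mapsto S_u(h_{u,t}f)/h_{u-1,t}$. Each dominates $\kappa^2$ times a probability measure, so we may take $\rho=1-\kappa^2$.

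Below, $C$ denotes constants that depend only on $a$, $A$ and $\rho$.

**Lemma 2.1.** *Fix a model, $r\le t$, a function $f$ and a probability measure $\mu$. Put*
$$c=T_{r,t}(\mu)(f),\qquad H=\frac{h_{r,t}}{\|h_{r,t}\|_\infty},\qquad\varphi=\frac{S_{r,t}(f-c)}{\|h_{r,t}\|_\infty}.$$
*Then $\mu(\varphi)=0$, and every probability measure $\mu'$ satisfies*
$$T_{r,t}(\mu')(f)-c=\mu'(\varphi)/\mu'(H).\tag{3}$$
*Furthermore,*
$$A^{-1}\le H\le1,\quad\|H\|_{BL}\le C,\quad\|\varphi\|_\infty\le2A\rho^{t-r}\|f\|_\infty,\quad\|\varphi\|_{BL}\le C\rho^{t-r}\|f\|_{BL}.$$

*Proof.* The identities follow from the definitions. The number $c$ is a weighted average of $S_{r,t}f/h_{r,t}$, so condition 2 gives the bounds on $H$ and $\|\varphi\|_\infty$. The Lipschitz bounds are clear for $r=t$.

For $r<t$, the number $c$ is also a weighted average of $S_{r+1,t}f/h_{r+1,t}$. Hence
$$\|S_{r+1,t}(f-c)\|_\infty\le2A\rho^{t-r-1}\|f\|_\infty\|h_{r+1,t}\|_\infty.$$
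Since $h_{r,t}\ge a\inf h_{r+1,t}$, we also have
$$\|h_{r+1,t}\|_\infty\le(A/a)\inf h_{r,t}.\tag{4}$$
Now apply condition 3 to $S_{r,t}\psi=P_{r+1}(g_{r+1}S_{r+1,t}\psi)$, with $\psi=f-c$ and with $\psi=1$. ∎

### 2.2. Approximation of the forward problem

We consider an exact model, a numerical model (superscript num) and a surrogate (superscript DL). All three use the same noise $\xi$ and the same prior. For a given model, and for functions $f(z)$ and $w(z,\xi)$, define
$$|f|_0=\gamma_0(f^2)^{1/2},\qquad|f|_t=\|P_t(f^2)\|_\infty^{1/2},\qquad[w]_t=\big|(\mathbb E\,w(\cdot,\xi)^2)^{1/2}\big|_{t-1}.$$
A second model $(F'_t,g'_t)$ is *$\delta$-close* to $(F_t,g_t)$ if the one-step error
$$e_t=|g_t\circ F_t-g'_t\circ F'_t|+\operatorname{dist}(F_t,F'_t)$$
satisfies $[e_t]_t\le\delta$ for all $t\ge1$, in the seminorms of $(F_t,g_t)$. This is a mean square condition, weaker than a uniform bound on $e_t$.

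**Assumption 2.2.** The numerical model is $\delta_{\rm num}$-close to the exact model. The surrogate is $\delta$-close to the numerical model.

The regime of [1] is $\delta_{\rm num}=O(2^{-L})$ and $\delta=O((1+2^\epsilon)2^{-L})$, where we take $0\le\epsilon\le L$.

### 2.3. Hybrid two-level particle filter

The *bootstrap filter* with $N$ particles, started from $\mu$ at time $s$, sets $\nu_s=\mu$. At each time $r>s$ it draws independent pairs $(z_r^i,\xi_r^i)$, $i=1,\dots,N$, from $\nu_{r-1}\otimes\operatorname{law}(\xi)$. The probability measure $\nu_r$ has atoms $x_r^i=F_r(z_r^i,\xi_r^i)$, with weights proportional to $g_r(x_r^i)$.

To derive our estimator, we switch from the numerical model to the surrogate at time $r$ and let $r$ vary:
$$\gamma_t^{\rm num}(Q)=\gamma_t^{\rm DL}(Q)+\sum_{r=1}^t\Delta_{r,t},\qquad\Delta_{r,t}=T^{\rm DL}_{r,t}(\gamma^{\rm num}_r)(Q)-T^{\rm DL}_{r-1,t}(\gamma^{\rm num}_{r-1})(Q).\tag{5}$$
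The two terms in $\Delta_{r,t}$ differ only in step $r$, and both use the surrogate afterwards. Choose integers $M_{\rm num}\ge1$ and $M\ge K\ge1$. The method has three parts.

1. **Numerical filter.** Run the numerical bootstrap filter $(\nu_r)$ from $\gamma_0$ with $M_{\rm num}$ particles.
2. **Twin step.** At each time $r$, apply the surrogate to the *same* pairs $(z^i_r,\xi^i_r)$. This gives a probability measure $\tilde\nu_r$ with atoms $F_r^{\rm DL}(z_r^i,\xi_r^i)$ and weights proportional to $g_r^{\rm DL}$.
3. **Surrogate filters.** Write $B_{r,t}[\mu]$ for the output at time $t$ of a surrogate bootstrap filter with $M$ particles, started from $\mu$ at time $r$. Start one from $\gamma_0$, and one from each $\nu_r$ and each $\tilde\nu_r$, all with independent randomness.

With $W_t=\{r:\max(t-K,0)<r\le t\}$, the estimator is
$$\mathbf E_t^{\rm hybrid}[Q]=B_{0,t}[\gamma_0](Q)+\sum_{r\in W_t}\big(B_{r,t}[\nu_r]-B_{r,t}[\tilde\nu_r]\big)(Q).\tag{6}$$
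The filters started at time $r\ge1$ are discarded when $r$ leaves the window. Each observation thus costs $M_{\rm num}$ numerical evaluations and at most $M_{\rm num}+(2K-1)M$ surrogate evaluations. The samples do not depend on $Q$, and the numerical filter is unmodified.

For the analysis, put
$$\hat\Delta_{r,t}=T^{\rm DL}_{r,t}(\nu_r)(Q)-T^{\rm DL}_{r,t}(\tilde\nu_r)(Q).$$

**Theorem 2.1.** *We have $\gamma_t(Q)-\mathbf E_t^{\rm hybrid}[Q]=\mathrm I+\mathrm{II}+\mathrm{III}$, where*
$$\begin{aligned}
\mathrm I&=\gamma_t(Q)-\gamma_t^{\rm num}(Q),\\
\mathrm{II}&=\gamma_t^{\rm DL}(Q)-B_{0,t}[\gamma_0](Q)+\sum_{r\in W_t}\Big(\hat\Delta_{r,t}-\big(B_{r,t}[\nu_r]-B_{r,t}[\tilde\nu_r]\big)(Q)\Big),\\
\mathrm{III}&=\sum_{r\in W_t}(\Delta_{r,t}-\hat\Delta_{r,t})+\sum_{1\le r\le t-K}\Delta_{r,t}.
\end{aligned}$$

*Proof.* Add the three terms and use (5) and (6). ∎

The next proposition is a minor variant of standard estimates [3, 4]. We prove it because we need the seminorm $|f|_t$.

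**Proposition 2.1.** *For $t>s$, the bootstrap filter of any model, started from $\mu$ at time $s$, satisfies*
$$\|\nu_t(f)-T_{s,t}(\mu)(f)\|_2\le\frac{C|f|_t}{\sqrt N},\qquad|\mathbb E\nu_t(f)-T_{s,t}(\mu)(f)|\le\frac{C\|f\|_\infty}N.$$

*Proof.* The error is $\sum_{r=s+1}^tY_r$, where $Y_r=T_{r,t}(\nu_r)(f)-T_{r-1,t}(\nu_{r-1})(f)$. Condition on the steps before $r$, and apply Lemma 2.1 to the measure $T_{r-1,r}(\nu_{r-1})$. If $\zeta_r$ is the unweighted empirical measure of the $x_r^i$, then
$$Y_r=\zeta_r(g_r\varphi)/\zeta_r(g_rH).$$
The numerator is an average of $N$ independent centered variables, and the denominator is at least $a/A$. Thus $\|Y_r\|_2\le C\rho^{t-r}\|f\|_\infty N^{-1/2}$.

Replacing the denominator by its conditional mean gives a centered variable. The denominator has conditional variance at most $1/N$, so Cauchy–Schwarz gives $|\mathbb EY_r|\le C\rho^{t-r}\|f\|_\infty/N$. Summing over $r$ proves the second claim, and the first claim with $\|f\|_\infty$ in place of $|f|_t$.

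Now let $c=T_{s,t}(\mu)(f)$, so that $|c|\le|f|_t/a$, and let $\psi=S_t(f-c)$. Then $\|\psi\|_\infty\le|f-c|_t\le C|f|_t$ and $T_{s,t-1}(\mu)(\psi)=0$. We have
$$a\,|\nu_t(f)-c|\le|\zeta_t(g_t(f-c))-\nu_{t-1}(\psi)|+|\nu_{t-1}(\psi)|.$$
The first term has root mean square at most $|f-c|_tN^{-1/2}$, by conditional independence. The bound already proved applies to the second. ∎

The following estimate is the core of the analysis. The surrogate error, the sampling error and the forgetting factor *multiply*.

**Proposition 2.2.** *For $1\le r\le t$,*
$$|\Delta_{r,t}|\le C\delta\rho^{t-r},\qquad\|\hat\Delta_{r,t}-\Delta_{r,t}\|_2\le C\delta\rho^{t-r}M_{\rm num}^{-1/2}.$$

*Proof.* Write $n=M_{\rm num}$ and $\lambda=\gamma^{\rm num}_{r-1}\otimes\operatorname{law}(\xi)$. Let $\hat\lambda$ be the empirical measure of the pairs $(z_r^i,\xi_r^i)$, and let $D=\hat\lambda-\lambda$. Seminorms refer to the numerical model. We first show that every bounded $w(z,\xi)$ satisfies
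$$|\lambda(w)|\le C[w]_r,\qquad\|D(w)\|_2\le C[w]_r\,n^{-1/2}.\tag{7}$$

Put $w_1=\mathbb Ew(\cdot,\xi)$ and $w_2=\mathbb Ew(\cdot,\xi)^2$. Both $\gamma^{\rm num}_{r-1}(w_2)$ and $\mathbb E\nu_{r-1}(w_2)$ are at most $[w]_r^2/a$. For $r=1$ this holds by definition. For $r\ge2$ it holds because $a\le g^{\rm num}_{r-1}\le1$, so that weighting increases the mean of a nonnegative function by a factor of at most $1/a$. The first part of (7) follows. Next,
$$D(w)=\big(\hat\lambda(w)-\nu_{r-1}(w_1)\big)+(\nu_{r-1}-\gamma_{r-1}^{\rm num})(w_1).$$
The first term is conditionally centered, with conditional variance at most $\nu_{r-1}(w_2)/n$. The second vanishes if $r=1$. Otherwise Proposition 2.1 bounds it, since $|w_1|_{r-1}\le[w]_r$. This proves (7).

Take $\varphi$ and $H$ from Lemma 2.1 for the surrogate, with $f=Q$ and $\mu=T^{\rm DL}_{r-1,r}(\gamma^{\rm num}_{r-1})$. These functions are deterministic. Define
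$$u=(g_r^{\rm num}\varphi)\circ F_r^{\rm num},\qquad v=(g_r^{\rm num}H)\circ F_r^{\rm num},$$
and define $\tilde u,\tilde v$ in the same way with DL in place of num. By Lemma 2.1,
$$\frac aA\le v,\tilde v\le1,\qquad|\tilde u|\le C\rho^{t-r},\qquad|u-\tilde u|\le C\rho^{t-r}e_r,\qquad|v-\tilde v|\le Ce_r.\tag{8}$$
Since $\mu(\varphi)=0$, we have $\lambda(\tilde u)=0$. Identity (3) now gives
$$\Delta_{r,t}=\frac{\lambda(u-\tilde u)}{\lambda(v)},\qquad\hat\Delta_{r,t}=\frac{\hat\lambda(u)}{\hat\lambda(v)}-\frac{\hat\lambda(\tilde u)}{\hat\lambda(\tilde v)}.$$
The first claim follows from (7) and (8). Subtracting the two expressions gives
$$\hat\Delta_{r,t}-\Delta_{r,t}=\frac{D(u-\tilde u)-\Delta_{r,t}D(v)}{\hat\lambda(v)}-\frac{\hat\lambda(\tilde u)\,D(v-\tilde v)+D(\tilde u)\,\lambda(v-\tilde v)}{\hat\lambda(v)\hat\lambda(\tilde v)}.$$
The denominators are bounded below. Each of the four terms in the numerators has one factor $D(\cdot)$, and any other factor has a deterministic bound. By (7), (8) and $[e_r]_r\le\delta$, each term has root mean square at most $C\delta\rho^{t-r}n^{-1/2}$. ∎

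**Theorem 2.2.** *Under Assumptions 2.1 and 2.2,*
$$\sup_{t\ge1}\big\|\gamma_t(Q)-\mathbf E_t^{\rm hybrid}[Q]\big\|_2\le C\Big(\delta_{\rm num}+\frac{\delta}{\sqrt{M_{\rm num}}}+\delta\rho^K+\sqrt{\frac KM}\Big).$$
*In the regime of [1], the choices*
$$M_{\rm num}=\lceil(1+2^\epsilon)^2\rceil,\qquad K=\Big\lceil\frac{\log(1+2^\epsilon)}{\log(1/\rho)}\Big\rceil,\qquad M=K\,2^{2L}$$
*give an error $O(2^{-L})$ at all times, with $O((1+\epsilon)^22^{2L})$ surrogate evaluations per observation.*

*Proof.* We bound the three terms of Theorem 2.1.

For I, apply (5) and the first bound of Proposition 2.2 to the pair (exact, numerical) in place of (numerical, surrogate). Summing the geometric series gives $|\mathrm I|\le C\delta_{\rm num}$.

For II, condition on the numerical filter and its twin steps. Then II is a sum of at most $2K+1$ independent errors of bootstrap filters. By Proposition 2.1, each has variance at most $C/M$ and a mean of size at most $C/M$. Hence $\|\mathrm{II}\|_2^2\le C(K/M+K^2/M^2)\le CK/M$.

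For III, Proposition 2.2 and the triangle inequality give $\|\mathrm{III}\|_2\le C\delta(M_{\rm num}^{-1/2}+\rho^K)$.

The second statement follows by substitution. ∎

If the surrogate is $s$ times faster than the solver, the speedup over a plain numerical filter with $2^{2L}$ particles is of order
$$\frac{2^{2L}}{s^{-1}(1+\epsilon)^22^{2L}+(1+2^\epsilon)^2},$$
whatever the horizon. The surrogate filters do not communicate, so they can also run in parallel.

### 2.4. Extension to a hierarchy of solvers

Each surrogate filter in (6) can itself be replaced by a hybrid filter. In this way a hierarchy of meshes takes the place of the cheap surrogate.

**Assumption 2.3.** For $\ell=0,1,\dots$ there is a model, driven by the same noise, whose evaluation costs at most $C_02^{d\ell}$. Its errors relative to the exact model satisfy
$$\sup_{t,z}\|e_t^\ell(z,\xi)\|_2\le C_02^{-\beta\ell},\qquad\sup_t|\gamma_t^\ell(Q)-\gamma_t(Q)|\le C_02^{-\alpha\ell},$$
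where $d>0$ and $\alpha\ge\beta>0$.

By the bound on term I, the first estimate implies the second with $\alpha=\beta$ and a larger constant. Under this assumption, $C$ may also depend on $C_0,\alpha,\beta,d$.

**Theorem 2.3.** *Let Assumptions 2.1 and 2.3 hold, let $0<\tau\le1/16$, and put $\Lambda=\log(1/\tau)$. For every $t$, one can estimate $\gamma_t(Q)$ with root mean square error at most $C\tau$, using evaluations of total cost at most*
$$\tau^{-2-(d-2\beta)_+/\alpha}\exp\big(C\sqrt{\Lambda\log\Lambda}\big).$$
*If $d<2\beta$, the cost can be reduced to $\tau^{-2}\exp(C\log^2\Lambda)$. The constants do not depend on $t$.*

*Proof.* Put $L=\lceil\alpha^{-1}\log_2(1/\tau)\rceil$, $K=\lceil\Lambda/\log(1/\rho)\rceil$ and $s=\max(t-K,0)$. By condition 2 and Assumption 2.3, $T^L_{s,t}(\gamma_0)(Q)$ is within $C\tau$ of $\gamma_t(Q)$. It therefore suffices to estimate this number.

Choose levels $0=\ell_0<\dots<\ell_J=L$, set $\ell_{-1}=0$, and put
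$$b=2K+1,\qquad\tau'=\tau b^{-J},\qquad n_j=\lceil2^{-2\beta\ell_{j-1}}/\tau'^2\rceil.$$
For $s\le r\le t$ we define estimators $R_j(r,\mu)$ of $T^{\ell_j}_{r,t}(\mu)(Q)$. The estimator $R_0(r,\mu)$ is the level-$0$ bootstrap estimate with $n_0$ particles. For $j\ge1$, run the level-$\ell_j$ bootstrap filter $(\nu_u)$ with $n_j$ particles from $\mu$ at time $r$. Form its twins $\tilde\nu_u$ at level $\ell_{j-1}$, and set
$$R_j(r,\mu)=R_{j-1}(r,\mu)+\sum_{u=r+1}^t\big(R_{j-1}(u,\nu_u)-R_{j-1}(u,\tilde\nu_u)\big),$$
with fresh randomness in each call. The output is $R_J(s,\gamma_0)$.

Let $E_j$ be the supremum over $r$ and $\mu$ of the root mean square error of $R_j(r,\mu)$. Proposition 2.1 gives $E_0\le C\tau'$. By the triangle inequality, level $\ell_{j-1}$ is $2C_02^{-\beta\ell_{j-1}}$-close to level $\ell_j$, for every initial time and law. Thus (5) and Proposition 2.2 give
$$E_j\le bE_{j-1}+C2^{-\beta\ell_{j-1}}n_j^{-1/2}\le bE_{j-1}+C\tau'.$$
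It follows that $E_J\le Cb^J\tau'=C\tau$.

There are at most $b^{J-j}$ calls of $R_j$. Apart from its recursive calls, each costs at most $CKn_j2^{d\ell_j}$. The total cost is at most
$$Cb^{3J+1}\Big(\tau^{-2}\max_j2^{d\ell_j-2\beta\ell_{j-1}}+2^{dL}\Big).\tag{9}$$
Since $\alpha\ge\beta$, we have $2^{dL}\le C\tau^{-d/\alpha}\le C\tau^{-2-(d-2\beta)_+/\alpha}$.

Take $\ell_j=\min(jq,L)$ with $q=\lceil\sqrt{L\log b}\rceil$, so that $J=\lceil L/q\rceil$. The maximum in (9) is at most $2^{2\beta q+(d-2\beta)_+L}$. Both $q$ and $J\log b$ are $O(\sqrt{\Lambda\log\Lambda})$, which proves the first bound.

If $d<2\beta$, take instead $\ell_j=\min(L,\lfloor2\beta\ell_{j-1}/d\rfloor+1)$. The maximum in (9) is then at most $2^d$, and $J=O(\log\Lambda)$. This proves the second bound. ∎

The exponent $2+(d-2\beta)_+/\alpha$ is that of multilevel Monte Carlo for a single expectation with no data [6]. The halved variance rate of [5] leads to $2+(d-\beta)_+/\alpha$. For the two-dimensional finite element rates $\alpha=\beta=1$ and $d=2$, a single-level filter costs $\tau^{-4}$, the halved rate gives $\tau^{-3}$, and Theorem 2.3 gives $\tau^{-2-o(1)}$.

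## 3. Analytical examples

We first verify the assumptions in two settings. Two further models show that Theorem 2.2 is sharp and that coupling cannot replace it.

### 3.1. Poisson equation with a drifting coefficient

Let $U=[-1,1]^k$ carry the uniform prior and the discrete metric. Let $z_t$ parametrize the coefficient of a Poisson equation and follow a known kernel that satisfies (2) with $m=\gamma_0$. Take $\Phi_t=\frac12\|y_t-\mathcal G(z)\|_\Sigma^2$, with a bounded data sequence and bounded maps $\mathcal G$, $\mathcal G^{\rm num}$, $\mathcal G^{\rm DL}$. Then Assumption 2.1 holds. Since $x\mapsto e^{-|x|^2/2}$ is $1$-Lipschitz, we may take
$$\delta^2=\kappa^{-1}\int_U\|\mathcal G^{\rm num}-\mathcal G^{\rm DL}\|_\Sigma^2\,d\gamma_0,$$
and likewise for $\delta_{\rm num}$. The integral is the mean square test error of the network under the prior.

### 3.2. Learned dynamics

Let $U$ be a flat torus of diameter at most one, with uniform prior, and let $F_t(z,\xi)=\Psi(z)+\xi$. Suppose that $\xi$ has a positive Lipschitz density and that $\Psi,\Psi^{\rm num},\Psi^{\rm DL}$ are Lipschitz. Let the three models share uniformly Lipschitz likelihoods with values in $[a,1]$.

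Then (2) and condition 3 hold, and we may take $\delta$ proportional to the $L^2(\gamma_0)$ norm of $\operatorname{dist}(\Psi^{\rm num},\Psi^{\rm DL})$. The map $\Psi$ may be expanding. Trajectories driven by the same noise then separate exponentially fast, but the method compares them over one step only.

### 3.3. Optimality of the rate

We adapt Bakhvalov's argument for randomized integration [14].

**Theorem 3.1.** *Let $0<\delta\le1/4$ and $n,T\ge1$. There are a surrogate, a QoI and a family of numerical models satisfying Assumptions 2.1 and 2.2, with $a=1/4$, $A=1$, $\rho=1/2$ and $\delta_{\rm num}=0$, for which the following holds. Consider any adaptive randomized algorithm that knows the surrogate and makes at most $nT$ numerical evaluations in total. For some model in the family and some $t\le T$, its estimate of $\gamma_t(Q)$ has root mean square error at least $\delta/(2\sqrt n)$.*

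*Proof.* Let $U=[-1,1]$ with the discrete metric. Let $F_t(z,\xi)=\xi$ be uniform on $U$, and take $g_t^{\rm DL}=1/2$ and $Q(z)=\frac12\operatorname{sign}z$. Divide $[0,1]$ into $2n$ equal intervals. For signs $\omega_{t,j}$, put
$$g_t^{\rm num}(z)=\tfrac12+\delta\,\omega_{t,j}\operatorname{sign}z\quad\text{when }|z|\text{ lies in interval }j.$$
Let the exact model equal the numerical one. The assumptions hold, and $\gamma_t(Q)=\frac\delta{2n}\sum_j\omega_{t,j}$.

Draw the signs independently and uniformly. An evaluation reveals at most one of them. Let $n_t$ be the number of revealed signs with time index $t$. Given the algorithm's randomness and all its answers, the other signs remain independent and uniform. The conditional mean square error at time $t$ is therefore at least $(\delta/2n)^2(2n-n_t)$. Since $\sum_{t\le T}n_t\le nT$, the average over $t\le T$ is at least $\delta^2/(4n)$. Some time and some choice of signs attain this bound. ∎

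### 3.4. Failure of coupled filters

The direct analogue of [1] would correct a large surrogate filter by the difference of two small coupled filters. This can fail on two states after two steps.

Let $U=\{0,1\}$, let $\gamma_0$ be uniform, and let $Q(z)=z$. In both models the state is kept with probability $3/4$ and flipped otherwise. All likelihoods equal $1$, except that $g_1^{\rm num}(z)=1-\delta z$. For $0<\delta\le1/4$, Assumptions 2.1 and 2.2 hold with absolute constants.

**Proposition 3.1.** *Let $2\le n\le1/\delta$. Couple the $n$-particle bootstrap filters of the two models in any way. Put $Y=\nu_2^{\rm DL}(Q)-\nu_2^{\rm num}(Q)$ and $\Delta=\gamma_2^{\rm DL}(Q)-\gamma_2^{\rm num}(Q)$. Then*
$$|Y-\Delta|\ge\Delta\ge\delta/8\quad\text{almost surely},\qquad\operatorname{Var}Y\ge\frac\delta{32n}.$$

*Proof.* Weighting by $g_1^{\rm num}$ lowers a proportion $p$ of ones by $\delta p(1-p)/(1-\delta p)$. A transition maps a proportion $p$ to $1/4+p/2$ on average. Hence $\Delta=\delta/(8-4\delta)$, which lies in $[\delta/8,1/(2n)]$. At time $2$ all weights are equal, so $nY$ is an integer. The multiple of $1/n$ nearest to $\Delta$ is $0$, which proves the first claim.

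Let $p$ be the unweighted proportion of ones in the numerical filter at time $1$. Then $\mathbb E[p(1-p)]=(1-1/n)/4$, and
$$\mathbb EY=\frac\delta2\,\mathbb E\frac{p(1-p)}{1-\delta p}\in\Big[\frac\delta{16},\frac\delta6\Big].$$
Integrality gives $Y^2\ge Y/n$. Therefore $\operatorname{Var}Y\ge\mathbb EY\,(1/n-\mathbb EY)\ge\delta/(32n)$. ∎

With $\delta=2^{-L+\epsilon}$, a coupled correction needs more than $2^{L-\epsilon}$ numerical particles before it improves on no correction at all. Estimator (6) reaches the target accuracy with $\lceil(1+2^\epsilon)^2\rceil$.

## 4. Conclusion

The number of numerical solves used by the hybrid method for one static posterior also suffices, per observation, for an arbitrarily long sequence of posteriors. The resulting error $\delta/\sqrt{M_{\rm num}}$ is optimal, and the same construction recovers the multilevel Monte Carlo cost exponent uniformly in time.

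There are several limitations. Assumption 2.1 is of the strong kind customary in time-uniform particle filter theory. With Gaussian observation noise it requires bounded data, and its constants can be poor in high dimension. Choosing $K$ requires an upper bound on $\rho$. The estimator is a signed combination of particle clouds, so it does not supply posterior samples. When the dynamics are approximated, we do not know whether the factor $(1+\epsilon)^2$ in the surrogate cost, or the subpolynomial factor in Theorem 2.3, can be removed. No numerical experiments were carried out.

## References

1. J. Yang, J. Adie, S. See, A. Gualandi, G. Mengaldo, A hybrid two-level MCMC framework to accelerate posterior mean estimation with deep learning surrogates for Bayesian inverse problems, arXiv:2307.01463.
2. N. J. Gordon, D. J. Salmond, A. F. M. Smith, Novel approach to nonlinear/non-Gaussian Bayesian state estimation, *IEE Proc. F* 140 (1993).
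3. P. Del Moral, A. Guionnet, On the stability of interacting processes with applications to filtering and genetic algorithms, *Ann. Inst. H. Poincaré Probab. Statist.* 37 (2001).
4. P. Del Moral, *Feynman–Kac Formulae*, Springer, 2004.
5. A. Jasra, K. Kamatani, K. J. H. Law, Y. Zhou, Multilevel particle filters, *SIAM J. Numer. Anal.* 55 (2017).
6. M. B. Giles, Multilevel Monte Carlo methods, *Acta Numer.* 24 (2015).
7. A. Jasra, F. Yu, Central limit theorems for coupled particle filters, *Adv. Appl. Probab.* 52 (2020).
8. A. Gregory, C. J. Cotter, S. Reich, Multilevel ensemble transform particle filtering, *SIAM J. Sci. Comput.* 38 (2016).
9. A. Jasra, M. Maama, H. Ombao, Antithetic multilevel particle filters, arXiv:2301.12371.
10. K. Heine, D. Burrows, Multilevel bootstrap particle filter, *Bernoulli* 29 (2023); arXiv:2104.08198.
11. J.-L. Lions, Y. Maday, G. Turinici, Résolution d'EDP par un schéma en temps « pararéel », *C. R. Acad. Sci. Paris Sér. I* 332 (2001).
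12. A. Alfonsi, V. Bally, A generic construction for high order approximation schemes of semigroups using random grids, *Numer. Math.* 148 (2021).
13. A. A. Popov, C. Mou, A. Sandu, T. Iliescu, A multifidelity ensemble Kalman filter with reduced order control variates, *SIAM J. Sci. Comput.* 43 (2021).
14. N. S. Bakhvalov, On the approximate calculation of multiple integrals (1959), English translation in *J. Complexity* 31 (2015).

## Appendix A. Hybrid filtering with exact dynamics

Suppose that all models share $F_t$, so that only the potential is approximated, as in [1] and [10]. We use the discrete metric and, as in [1], the mean absolute error.

**Theorem A.1.** *Let Assumption 2.1 hold and let $0<\tau\le1/16$. The following statements hold for every $t$, with constants independent of $t$.*

*(a) Suppose that $|g_r^{\rm num}-g_r^{\rm DL}|_r\le\delta$ for all $r$, where $\tau\le\delta\le1$. Then $\gamma_t^{\rm num}(Q)$ can be estimated with error $C\tau$ using $C\delta^2\tau^{-2}$ numerical and $C\tau^{-2}$ surrogate evaluations.*

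*(b) Suppose that Assumption 2.3 holds with $d<2\beta$. Then $\gamma_t(Q)$ can be estimated with error $C\tau$ at cost $C\tau^{-2}$.*

For $\tau=2^{-L}$, part (a) gives exactly the counts (1). The idea is to rerun the signed filter of [10] over a recent window for each output time. Older steps use fewer particles, because their errors are forgotten. They also use a *more* accurate base likelihood, because the negative mass they create is not forgotten.

Let $g_r$, $S_{r,t}$ and $T_{r,t}$ refer to a target model. For $s<r\le t$, choose a finite decomposition $g_r=\sum_kb_{r,k}$ and sample sizes $N_{r,k}$. Put
$$\sigma_r^2=\sum_k\frac{|b_{r,k}|_r^2}{N_{r,k}},\qquad\theta_r=\Big\|P_r\Big(\sum_k|b_{r,k}|-g_r\Big)\Big\|_\infty.$$
Start from a probability measure $\Gamma_s=\mu$. Given the signed measure $\Gamma_{r-1}$, draw independent points $z^{k,i}$ from the normalization of $|\Gamma_{r-1}|$. Record the sign $\omega^{k,i}$ of $\Gamma_{r-1}$ at each point, and move the points independently by $P_r$ to $x^{k,i}$. Set
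$$\Gamma_r(f)=|\Gamma_{r-1}|(1)\sum_k\frac1{N_{r,k}}\sum_{i=1}^{N_{r,k}}\omega^{k,i}\,(b_{r,k}f)(x^{k,i}),\tag{10}$$
with $\Gamma_r=0$ if $\Gamma_{r-1}=0$. Let $\hat Q$ be $\Gamma_t(Q)/\Gamma_t(1)$ clipped to $[-1,1]$, or $0$ if the denominator vanishes.

**Lemma A.1.** *If $\sum_r(\theta_r+\sigma_r^2)\le C_1$, then, with $C$ depending also on $C_1$,*
$$\mathbb E|\hat Q-T_{s,t}(\mu)(Q)|\le C\Big(\sum_r\rho^{2(t-r)}\sigma_r^2\Big)^{1/2}+C\sum_r\sigma_r^2.$$

*Proof.* Put $Z=\mu(h_{s,t})$ and $V_r=|\Gamma_r|(h_{r,t})/Z$, so that $V_s=1$. By (4),
$$|\Gamma_{r-1}|(1)\,\|h_{r,t}\|_\infty\le CZV_{r-1}.$$
Taking absolute values term by term in (10) bounds $V_r$ by a variable with conditional mean at most $(1+C\theta_r)V_{r-1}$ and conditional variance at most $C\sigma_r^2V_{r-1}^2$. Hence
$$\mathbb EV_r^2\le\prod_u\big((1+C\theta_u)^2+C\sigma_u^2\big)\le C.$$

For each $f$, the sequence $\Gamma_r(S_{r,t}f)/Z$ is a martingale. Its increment at step $r$ has second moment at most
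$$C\sigma_r^2\,\mathbb EV_{r-1}^2\,\|S_{r,t}f\|_\infty^2/\|h_{r,t}\|_\infty^2.$$
Let $c=T_{s,t}(\mu)(Q)$. Taking $f=Q-c$ and applying Lemma 2.1 to $T_{s,r}(\mu)$ gives
$$\|\Gamma_t(Q-c)/Z\|_2^2\le C\sum_r\rho^{2(t-r)}\sigma_r^2.$$
Taking $f=1$ and using Chebyshev's inequality gives $\mathbb P(\Gamma_t(1)<Z/2)\le C\sum_r\sigma_r^2$. On that event the error is at most $2$. Otherwise it is at most $2|\Gamma_t(Q-c)|/Z$. ∎

*Proof of Theorem A.1.* In both parts we use a window of length $J$, set $s=\max(t-J,0)$, and call $j=t-r+1$ the age of step $r$.

(a) The target is the numerical model. Let $J=1+\lceil\log(\delta/\tau)/\log(1/\rho)\rceil$. Let $\mu$ be the output at time $s$ of a running surrogate bootstrap filter with $\lceil\tau^{-2}\rceil$ particles, which costs $\lceil\tau^{-2}\rceil$ evaluations per observation. By (5) and Propositions 2.1 and 2.2,
$$\mathbb E|\mu(f)-\gamma_s^{\rm num}(f)|\le C\delta\|f\|_\infty.$$
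Lemma 2.1 then gives $\mathbb E|T_{s,t}(\mu)(Q)-\gamma_t^{\rm num}(Q)|\le C\delta\rho^J\le C\tau$. If $s=0$, this error is zero.

Put $\tau_j=j^2\tau$, and choose the decompositions as follows.

- For $j\le1/\delta$, use $g^{\rm num}=g^{\rm DL}+(g^{\rm num}-g^{\rm DL})$, with $\lceil\tau_j^{-2}\rceil$ and $\lceil\delta^2\tau_j^{-2}\rceil$ samples. Then $\sigma_r^2\le2\tau_j^2$ and $\theta_r\le2\delta$.
- For $j>1/\delta$, use $g^{\rm num}$ alone, with $\lceil\tau_j^{-2}\rceil$ samples. Then $\sigma_r^2\le\tau_j^2$ and $\theta_r=0$.

We obtain $\sum\theta_r\le2$ and $\sum\sigma_r^2\le2J^5\tau^2\le C\tau$. Lemma A.1, applied conditionally on $\mu$, gives the error $C\tau$. In either case, the step of age $j$ uses at most $1+\delta^2\tau^{-2}j^{-2}$ numerical evaluations and at most $2+2\tau^{-2}j^{-4}$ surrogate evaluations. Summing over $j$ and using $J\le C\delta^2\tau^{-2}$ proves (a).

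(b) The target is level $L=\lceil\beta^{-1}\log_2(1/\tau)\rceil$. Let $J=\lceil\log(1/\tau)/\log(1/\rho)\rceil$ and $\mu=\gamma_0$. As in Theorem 2.3, $T_{s,t}(\mu)(Q)$ is within $C\tau$ of $\gamma_t(Q)$.

At age $j$, put $\tau_j=j^3\tau$ and $\ell_j=\min(L,\lceil(2/\beta)\log_2j\rceil)$, and use
$$g^L=g^{\ell_j}+\sum_{\ell_j<\ell\le L}(g^\ell-g^{\ell-1}).$$
Take $\lceil\tau_j^{-2}\rceil$ samples for the first term and $\lceil\tau_j^{-2}2^{-(\beta+d/2)\ell}\rceil$ for term $\ell$. Since $d<2\beta$, we have $\sigma_r^2\le C\tau_j^2$. Also
$$\theta_r\le2\sum_{\ell_j<\ell\le L}|g_r^\ell-g_r^{\ell-1}|_r\le Cj^{-2}.$$
Thus $\sum\theta_r\le C$ and $\sum\sigma_r^2\le CJ^7\tau^2\le C\tau$, and Lemma A.1 gives the error $C\tau$.

Since $2^{d\ell_j}\le Cj^4$, the step of age $j$ costs at most $C(\tau^{-2}j^{-2}+2^{dL})$. The total is at most $C(\tau^{-2}+J\tau^{-d/\beta})\le C\tau^{-2}$. ∎
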